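\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\alg}{\texttt{MC-SF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TEL}{\mathrm{TEL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\po}{\tilde{o}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}

\title{A Short Analysis of Shortest-First Scheduling\\ for LLM Inference with KV Cache Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A request served by a Large Language Model (LLM) holds more Key-Value (KV) cache memory with every token it generates. Jaillet et al.\ proposed the scheduling algorithm Memory Constrained Shortest First (\alg) for this setting. They proved that it is $O(1)$-competitive for total latency when the requests arrive together, have equal prompt sizes, have output lengths overestimated by at most a constant factor $\alpha$, and are each predicted to use at most half of the memory.

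We give a short proof of this theorem. The analysis of the algorithm is a single induction, whose step reads one failed memory check and sums one arithmetic progression. The proof does not use the half-memory assumption, and it gives the ratio $1+2\alpha^2$. For exact predictions this is $3$, compared with $9216$ from the original proof and $5$ from the later argument of Kong et al.
\end{abstract}

\textbf{Keywords:} LLM inference, KV cache, list scheduling, competitive ratio

\section{Introduction}\label{sec:intro}

Large Language Models (LLMs) write their answers one token at a time, and a GPU works on many answers at once. How many it can work on depends largely on its memory.

\xhdr{The KV Cache and Scheduling.} Each request in progress keeps an entry in the Key-Value (KV) cache for every token of its prompt and of its answer so far. A batch that fits now may therefore overflow later. \citet{jaillet2025} formalized the resulting scheduling problem and introduced Memory Constrained Shortest First (\alg). This algorithm takes requests in order of predicted output length and starts each one as soon as doing so causes no predicted overflow. Their main theorem (Theorem~4.3 there) gives it a constant competitive ratio for simultaneous arrivals with equal prompt sizes.

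\xhdr{Our focus.} We look for the simplest proof of that theorem. Earlier proofs show that the cache is well used, in a suitable sense, throughout the time a request waits, and then add up this usage. We need no statement about utilization. The last check that a request fails already identifies an earlier request and bounds the time between the two starts.

\subsection{Results Roadmap}

Sections~\ref{sec:model} and~\ref{sec:HO} recall the model and the benchmark. Section~\ref{sec:alg} states the algorithm and contains the whole proof, which relies on no outside result.

\xhdr{A proof from one failed check.} In a failed check, the refused request has the smallest nonzero term and the oldest request counted has the largest. The sum of these two terms controls the overflow, and their difference gives the time between the two starts. Multiplying the two quantities yields an arithmetic series that is part of the older request's memory volume. This proves Lemma~\ref{lem:start}, our only lemma.

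\xhdr{A stronger guarantee.} Theorem~\ref{thm:main} gives the ratio $1+2\alpha^2$ whenever each request is predicted to fit in memory by itself. This condition cannot be weakened, since \alg{} never starts a request that violates it. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Output lengths & Largest request & Ratio\\
\midrule
\citet{jaillet2025} & predicted & at most $M/2$ & $O(\alpha^5)$; $9216$ if $\alpha=1$\\
\citet{kong2026} & exact & at most $\rho M$, $\rho<1$ & $1+\frac{2}{1-\rho}$; $5$ if $\rho=\frac12$\\
Theorem~\ref{thm:main} & predicted & at most $M$ & $1+2\alpha^2$; $3$ if $\alpha=1$\\
\bottomrule
\end{tabular}
\caption{Shortest-first scheduling with memory $M$, simultaneous arrivals and equal prompts.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

Two lines of work are relevant: recent analyses of this model, and classical list scheduling.

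\xhdr{Scheduling with KV Cache Constraints.} The proof of \citet{jaillet2025} groups output lengths by powers of two, cuts time into windows, converts the peak of each window into volume, and bounds the optimum through a linear program. Better constants were later obtained for other algorithms: $10.67$ for equal prompts by \citet{feng2026a}, and $40$ and $16$ for arbitrary prompts by \citet{wang2025} and \citet{feng2026b}, respectively.

The closest work, and the simplest earlier proof we know, is the analysis of Smallest Volume First by \citet[Theorem~3.2]{kong2026}; see also the concurrent large-memory result of \citet{feng2026b}. It is stated for exact output lengths, and for equal prompts it applies to \alg. It bounds a waiting time in three steps. First, each running request is replaced by its peak, and the size assumption shows that these peaks total more than $(1-\rho)M$ in every blocked round. Second, this inequality is summed over all blocked rounds and regrouped by request. Third, peak times length is converted back into volume. Our induction replaces all three steps by one calculation on the inequality that the algorithm itself tests. It has no peak relaxation, no utilization threshold and no double counting, and this is why $\rho$ disappears. Their argument does cover unequal prompts, which ours does not.

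\xhdr{Classical Scheduling and Packing.} Our lower bound on the optimum is not new. It is the squashed-area bound for parallel tasks \citep{turek1994}, which appears in this model as the linear program of \citet{jaillet2025}, and in direct form in \citet{feng2026a,feng2026b} and \citet{kong2026}. Tracing a delay back through a chain of earlier jobs goes back to \citet{graham1966}. Using the first item that does not fit, together with a sorted order, to obtain an area bound is familiar from the analysis of shelf packing by \citet{coffman1980}. Our contribution is the pairing of the refused request with the oldest one, and the resulting bound on start times.

\section{Model}\label{sec:model}

We use the model of \citet{jaillet2025}, in the setting of their theorem. One worker has memory $M$. Requests $1,\dots,n$ all arrive at time $0$ and have the same prompt size $s$. Request $i$ has output length $o_i$, for which the scheduler receives a prediction $\po_i\ge o_i$. All sizes and lengths are positive integers.

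\xhdr{Request Processing.} A schedule gives each request $i$ an integer start time $p_i\ge0$. The request then runs without interruption. It holds $s+k$ units of memory at time $p_i+k$ for $k=1,\dots,o_i$, and none at other times. The schedule is feasible if the total memory held never exceeds $M$.

\xhdr{Evaluation Metric.} Request $i$ completes at time $p_i+o_i$, so the total end-to-end latency is $\TEL=\sum_i(p_i+o_i)$.

\xhdr{Volume.} The memory held by a request of output length $o$, summed over time, is its \emph{volume}
\[
\vol(o):=(s+1)+(s+2)+\dots+(s+o)=\Bigl(s+\frac12\Bigr)o+\frac{o^2}{2}.
\]

\section{Hindsight Optimal Benchmark}\label{sec:HO}

The benchmark $\OPT$ is the least total latency of a feasible schedule, chosen with knowledge of the true output lengths. Since start times are nonnegative, $\OPT\ge\sum_i o_i$. An algorithm is \emph{$c$-competitive} on a class of instances if its total latency is at most $c\cdot\OPT$ on each of them.

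\section{The Scheduling Algorithm and Theoretical Results}\label{sec:alg}

\xhdr{Algorithm \alg.} Number the requests so that $\po_1\le\dots\le\po_n$, breaking ties as the algorithm does. In round $t=0,1,\dots$, the algorithm considers the first waiting request $j$.\footnote{As in the benchmark of \citet{jaillet2025}, a request may start at its arrival time. Beginning the algorithm in round $1$ instead would add only $n\le\OPT$ to its latency. Their pseudocode evaluates \eqref{eq:check} only at predicted completion times, which is equivalent because the left side increases between them.} Let $S$ be the set of unfinished requests that have already started, including those started in this round. The algorithm sets $p_j=t$ if
\begin{equation}\label{eq:check}
(s+t'-t)+\sum_{i\in S}(s+t'-p_i)\cdot\mathbf{1}_{\{t'-p_i\le\po_i\}}\;\le\;M
\qquad\text{for all }t'=t+1,\dots,t+\po_j,
\end{equation}
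and then considers the next waiting request. If \eqref{eq:check} fails, then $j$ is \emph{refused}, and nothing more starts in this round.

Thus $p_1\le\dots\le p_n$. The schedule is feasible: among the requests holding memory at any given time, the last one admitted passed a check for that time which counted them all.

\begin{theorem}\label{thm:main}
Suppose that all requests arrive at time $0$ with prompt size $s$, that $o_i\le\po_i\le\alpha o_i$ for all $i$, and that $M\ge\max_i(s+\po_i)$. Then \alg{} is $(1+2\alpha^2)$-competitive.
\end{theorem}

This contains Theorem~4.3 of \citet{jaillet2025}, which assumes $M\ge2\max_i(s+\po_i)$ and concludes that the ratio is $O(1)$ for constant $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v_i:=\vol(\po_i)$ be the predicted volume of request $i$, so that $v_1\le\dots\le v_n$.

\xhdr{Upper bound on the start times of \alg.}

\begin{lemma}\label{lem:start}
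Every request $j$ satisfies $Mp_j\le2(v_1+\dots+v_{j-1})$.
\end{lemma}

\begin{proof}
We use induction on $j$. We have $p_1=0$, and if $p_j=p_{j-1}$ the bound follows from the one for $j-1$. Otherwise $j$ was refused in round $t=p_j-1$, so \eqref{eq:check} failed at some time $t'\ge p_j$. Since $j$ fits in memory by itself, some request $i<j$ has a nonzero term in this failed inequality. Take the smallest such $i$. The terms of $j$ and $i$ are
\[
a:=s+t'-p_j+1\qquad\text{and}\qquad b:=s+t'-p_i,\qquad\text{where}\quad s+1\le a\le b\le s+\po_i.
\]
The requests between $i$ and $j$ started no earlier than $i$, so their terms are at most $b$. Hence $M<a+(j-i)b\le(j-i)(a+b)$. Multiplying by $p_j-p_i=b-a+1$ gives
\[
M(p_j-p_i)\;\le\;2(j-i)\sum_{m=a}^{b}m\;\le\;2(j-i)\,v_i\;\le\;2(v_i+\dots+v_{j-1}).
\]
Adding the induction hypothesis for $i$ proves the bound for $j$.
\end{proof}

\xhdr{Lower bound on the completion times of $\OPT$.} Let $T_1\le\dots\le T_n$ be the completion times of an optimal schedule, and consider the first $j$ requests it completes. Their true volumes total at most $MT_j$, and their predicted volumes total at least $v_1+\dots+v_j$. The formula for the volume gives $\vol(\po_i)\le\alpha^2\vol(o_i)$ for every $i$, so
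\[
v_1+\dots+v_j\le\alpha^2MT_j.
\]
With Lemma~\ref{lem:start} this yields $p_j\le2\alpha^2T_j$, and therefore
\[
\TEL(\alg)=\sum_j p_j+\sum_j o_j\;\le\;2\alpha^2\,\OPT+\OPT.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

The guarantee for \alg{} follows from the last refusal of each request and the standard volume bound. Equal prompt sizes are what make the oldest request the largest term of a check, and what make the order by length an order by volume. Some assumption on prompts is needed, since \alg{} has unbounded ratio for arbitrary prompt sizes \citep[Theorem~1]{wang2025}.

We have not determined the exact worst-case ratio. For exact predictions it is at least $2$, as one sees by staggering the starts in the manner of \citet{feng2026a}. Take $n$ requests of output length $o$, and let $M=(s+o)\vol(o)$. Then \alg{} starts $\vol(o)$ requests every $o$ rounds, while it is feasible to start $s+o$ requests in every round. As $n\to\infty$, the ratio of the two total latencies tends to $o(s+o)/\vol(o)$, which approaches $2$ as $o$ grows. The same instances show that the factor $2$ in Lemma~\ref{lem:start} cannot be lowered. Finding the exact ratio, and its true dependence on $\alpha$, are natural next questions.

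\begin{thebibliography}{9}

\bibitem[Coffman et~al.(1980)]{coffman1980}
E.~G. Coffman, Jr., M.~R. Garey, D.~S. Johnson, and R.~E. Tarjan.
Performance bounds for level-oriented two-dimensional packing algorithms.
\emph{SIAM Journal on Computing}, 9(4):808--826, 1980.

\bibitem[Feng et~al.(2026a)]{feng2026a}
Y.~Feng, Z.~Yang, and Y.~Zhang.
Competitive non-clairvoyant KV-cache scheduling for LLM inference.
arXiv:2601.22996, 2026.

\bibitem[Feng et~al.(2026b)]{feng2026b}
Y.~Feng, S.~Liu, Z.~Yang, and Y.~Zhang.
General non-clairvoyant KV-cache scheduling via regime-aware routing.
arXiv:2607.09248, 2026.

\bibitem[Graham(1966)]{graham1966}
R.~L. Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45(9):1563--1581, 1966.

\bibitem[Jaillet et~al.(2025)]{jaillet2025}
P.~Jaillet, J.~Jiang, K.~Mellou, M.~Molinaro, C.~Podimata, and Z.~Zhou.
Online scheduling for LLM inference with KV cache constraints.
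arXiv:2502.07115, 2025.

\bibitem[Kong et~al.(2026)]{kong2026}
L.~Kong, Q.~Qi, Y.~Ye, and Z.~Zhou.
Geometry-aware online scheduling for LLM serving: From theoretical bound to system practice.
arXiv:2606.22327, 2026.

\bibitem[Turek et~al.(1994)]{turek1994}
J.~Turek, U.~Schwiegelshohn, J.~L. Wolf, and P.~S. Yu.
Scheduling parallel tasks to minimize average response time.
In \emph{Proceedings of the Fifth Annual ACM-SIAM Symposium on Discrete Algorithms}, 1994.

\bibitem[Wang et~al.(2025)]{wang2025}
M.~Wang, Y.~Ye, and Z.~Zhou.
LLM serving optimization with variable prefill and decode lengths.
arXiv:2508.06133, 2025. The factor $40$ is from the revised version.

\end{thebibliography}

\end{document}
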